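\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}

\title{Invariance under Multiple State and Input Constraints:\\ A Short Proof and Application to Fixed-Wing UAV}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the main theorem of Oh, Lee, and Kim, which concerns second-order systems with a diagonal input matrix, a position constraint, and box constraints on velocities and inputs. The theorem states that their ultimate invariant set can be rendered forward invariant by an admissible controller. We retain their setting, in which each input can overcome the drift in its channel and the evading maneuver has solutions for all positive time. After each velocity constraint function is replaced by the squared distance to the allowed interval, all functions defining the set are nonincreasing under the evading maneuver. This takes two identities to verify and uses neither Nagumo's theorem nor any result on barrier functions. The proof also removes the assumption that the barrier function has a nonzero gradient on its boundary, which we show can fail for a double integrator.
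\end{abstract}

\section{Introduction}

A safety guarantee for a system with limited actuation usually rests on a set of safe states that the system never has to leave. One way to obtain such a set is to fix an evading maneuver and collect the states from which it never violates a given constraint \cite{squires,breeden,so}. The worst future value of the constraint function then serves as a zeroing control barrier function (ZCBF).

Oh, Lee, and Kim \cite{oh} extended this construction to second-order systems that must also obey velocity bounds. Their main result \cite[Theorem 3]{oh} is that the intersection of the ZCBF set with the velocity bounds, called the \textit{ultimate invariant set}, is forward invariant under an admissible controller. Their proof applies Nagumo's theorem \cite{nagumo} after dividing the boundary into three cases. It draws on the ZCBF theorem of \cite{breeden} and on a lemma that checks signs at the velocity bounds, and it assumes that the ZCBF has a nonzero gradient on its boundary.

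We know of no other published proof of this theorem, but several works treat parts of the argument. In \cite[proof of Theorem 2]{squires}, the ZCBF is seen to be monotone along the maneuver because it is an extremum over a shrinking time interval. The observation is used there to bound a derivative, so differentiability is assumed. Backup-set methods \cite{gurriet,chen} argue directly with trajectories, and \cite[Corollary 1 and Lemma 2]{gacsi} use both the semigroup property and the intersection of sets that share a controller. These methods require a terminal set and impose every constraint along the predicted trajectory, whereas \cite{oh} imposes the velocity bounds only at the current state. Taken together, these ideas shorten the treatment of the position constraint, but they leave the velocity bounds to the sign lemma and Nagumo's theorem.

In this note, we remove the boundary argument altogether. We use the monotonicity observed in \cite{squires} without differentiating, and we show in one line that the squared distance from each velocity to its allowed interval is monotone as well. Neither device is new. Following the distance to a set along a solution is classical \cite{redheffer}, and conditions imposed outside a set are known to replace regularity of its boundary \cite{maghenem,cohen}. Our contribution is the resulting proof, which covers the full theorem with the same maneuver and the same set. It needs only one-variable calculus and uniqueness of solutions.

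\section{Preliminaries}

\subsection{Notations}
We write $[N]=\{1,\dots,N\}$. A function is $\mathcal{C}^k$ on a set if it is $k$ times continuously differentiable on an open neighborhood of that set. The argument $\bx$ is often omitted.

\subsection{Safety and Set Invariance}
Let a feedback law give a closed loop $\dot\bx=F(\bx)$ with $F$ locally Lipschitz, and let $\phi_t(\bx)$ be the solution starting at $\bx$.

\begin{definition}
The feedback law renders a set $\mathcal{A}$ \underline{forward invariant} if $\phi_t(\bx)\in\mathcal{A}$ whenever $\bx\in\mathcal{A}$ and $t\ge0$.
\end{definition}

Since solutions are unique, they satisfy
\begin{equation}\label{eq:flow}
\phi_s(\phi_t(\bx))=\phi_{s+t}(\bx).
\end{equation}

\section{Problem Formulation}

\subsection{Dynamical Model}
The system of \cite{oh} has state $\bx=(\br,\bv)\in\cX\subset\mathbb{R}^n\times\mathbb{R}^m$ and dynamics
\begin{equation}\label{eq:sys}
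\dot\br=f_\br(\bx),\qquad \dot v_i=f_i(\bx)+g_i(\bx)u_i,\quad i\in[m],
\end{equation}
where $f_\br$, $f_i$, and $g_i$ are $\mathcal{C}^2$. We call $\br$ the position and $\bv$ the velocity. They are the RD2 and RD1 states of \cite{oh}.

\subsection{Constraints}
The position must satisfy $h_\br(\br)\le0$, where $h_\br$ is $\mathcal{C}^2$. We also regard $h_\br$ as a function of $\bx$. The first $c\le m$ velocities must satisfy
\begin{equation*}
v_i\in I_i:=[v_i^s-v_i^d,\;v_i^s+v_i^d],\qquad i\in[c],
\end{equation*}
where $v_i^d>0$. The states meeting all of these requirements form the safe set $\cS$. The admissible inputs form the box $\cU:=\prod_{i=1}^m[u_i^{min},u_i^{max}]$.

\begin{problem}
For the subset $\cS_u\subset\cS$ constructed in \cite{oh} and recalled in (\ref{eq:Su}) below, show that some controller $\bu:\cX\to\cU$ renders $\cS_u$ forward invariant.
\end{problem}

\section{Safety-Critical Controller Analysis}

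We first identify what makes a boundary argument laborious. We then recall the maneuver of \cite{oh} and prove the theorem.

\subsection{Issues in the Boundary Argument}
The proof in \cite{oh} has to deal with two issues.
\begin{itemize}
\item[\textbf{I1.}] The ZCBF is a supremum over time, so the existence of its gradient has to be assumed.
\item[\textbf{I2.}] The constraint $v_i\in I_i$ is encoded by $(v_i-v_i^s)^2-(v_i^d)^2$. This function can increase under the maneuver, which pushes $v_i$ toward an end of $I_i$. Its derivative is therefore checked only on the boundary, and an invariance theorem is needed to conclude.
\end{itemize}

We avoid I1 by comparing values of the ZCBF. To avoid I2, we use the signed excess
\begin{equation*}
e_i:=v_i-(\text{the point of $I_i$ nearest to }v_i),\qquad i\in[c].
\end{equation*}
As a function of $v_i$, its square is zero on $I_i$ and a half-parabola on either side. Thus $e_i^2$ is $\mathcal{C}^1$, with derivative $2e_i$.

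\subsection{Nominal Evading Maneuver}
All definitions in this subsection are those of \cite{oh}, in shorter notation. Put
\begin{equation*}
\mu_i:=-u_i^{min}-f_i/g_i,\qquad \nu_i:=u_i^{max}+f_i/g_i,
\end{equation*}
so that $\bu\in\cU$ means $-\mu_i\le u_i+f_i/g_i\le\nu_i$ for all $i\in[m]$.

\begin{assumption}\label{a1}
No $g_i$ vanishes anywhere on $\cX$.
\end{assumption}

\begin{assumption}\label{a2}
For all $i\in[m]$, $\mu_i>0$ and $\nu_i>0$ on $\cX$, and the smoothing constant $\epsilon$ satisfies $0<\epsilon<4\mu_i\nu_i$ on $\cX$.
\end{assumption}

With positive gains $k_i,k_{i,1},k_{i,2},k_{i,3}$, the maneuver is
\begin{equation}\label{eq:u}
u_i^*:=-f_i/g_i+b_i\sigma_i,\qquad i\in[m],
\end{equation}
where
\begin{align*}
b_i&:=\tfrac12\Big(\mu_i+\nu_i-\sqrt{(\mu_i-\nu_i)^2+\epsilon}\Big),\\
\sigma_i&:=\begin{cases}
-\tanh(k_{i,1}g_i)\tanh\big(k_{i,2}(v_i-w_i)\big), & i\le c,\\
-\tanh(k_id_i), & i>c,
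\end{cases}\\
w_i&:=v_i^s+v_i^d\tanh(-k_{i,3}g_id_i),\\
d_i&:=g_i\,\tfrac{\partial h_\br}{\partial\br}\tfrac{\partial f_\br}{\partial v_i}.
\end{align*}
These functions are $\mathcal{C}^1$, so the closed loop is locally Lipschitz. From now on, $\phi_t$ denotes its flow. The ZCBF is
\begin{equation}\label{eq:H}
H_\br(\bx):=\sup_{s\ge0}h_\br(\phi_s(\bx)),
\end{equation}
and we allow it to take the value $+\infty$. This definition presupposes the following condition, which is implicit in \cite{oh}.

\begin{assumption}\label{a3}
For each $\bx\in\cX$, the solution $\phi_t(\bx)$ exists in $\cX$ for all $t\ge0$.
\end{assumption}

\subsection{Ultimate Invariant Set}
The ultimate invariant set of \cite{oh} consists of the states with $H_\br\le0$ and $v_i\in I_i$ for all $i\in[c]$. Equivalently,
\begin{equation}\label{eq:Su}
\cS_u=\{\bx\in\cX\mid H_\br\le0,\ e_1^2\le0,\ \dots,\ e_c^2\le0\}.
\end{equation}
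It lies in $\cS$ because $h_\br\le H_\br$. The following statement contains \cite[Theorem 3]{oh}.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a1}--\ref{a3}, the controller $\bu^*$ maps $\cX$ into $\cU$, and $H_\br,e_1^2,\dots,e_c^2$ are nonincreasing along every closed-loop solution. In particular, $\bu^*$ renders $\cS_u$ forward invariant.
\end{theorem}

\noindent\textit{Proof.}
By Assumption \ref{a2}, the square root in $b_i$ lies strictly between $|\mu_i-\nu_i|$ and $\mu_i+\nu_i$. Hence $0<b_i<\min(\mu_i,\nu_i)$. Since $|\sigma_i|\le1$, we get $-\mu_i<b_i\sigma_i<\nu_i$, so $\bu^*\in\cU$.

By (\ref{eq:flow}) and (\ref{eq:H}),
\begin{equation}\label{eq:one}
H_\br(\phi_t(\bx))=\sup_{s\ge t}h_\br(\phi_s(\bx)),
\end{equation}
and the right side is nonincreasing in $t$.

For $i\in[c]$, substituting (\ref{eq:u}) into (\ref{eq:sys}) gives $\dot v_i=g_ib_i\sigma_i$. Therefore
\begin{multline}\label{eq:two}
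\tfrac{d}{dt}e_i^2=-2b_i\big[g_i\tanh(k_{i,1}g_i)\big]\\
\times\big[e_i\tanh\big(k_{i,2}(v_i-w_i)\big)\big].
\end{multline}
The first bracket is nonnegative because $\tanh$ preserves signs. So is the second, because $w_i\in I_i$ and hence $v_i-w_i$ has the sign of $e_i$ whenever $e_i\ne0$. Thus $e_i^2$ is nonincreasing, and every inequality in (\ref{eq:Su}) persists along solutions.
\hfill$\blacksquare$

\begin{remark}
The invariance claim involves only solutions that start in $\cS_u$. It therefore holds without Assumption \ref{a3} if one sets $H_\br(\bx):=+\infty$ whenever the solution from $\bx$ fails to exist in $\cX$ for all $t\ge0$.
\end{remark}

\begin{remark}\label{rem:grad}
The additional hypothesis of \cite{oh}, that $\partial H_\br/\partial\bx$ exists and is nonzero on the boundary of $\{H_\br\le0\}$, was not used. We did not even use continuity of $H_\br$.
\end{remark}

\section{Application to Fixed-Wing UAV and Double Integrator}

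The proof of Theorem \ref{thm:main} does not depend on this section. Here we verify Assumption \ref{a3} for the aircraft of \cite{oh}, and then show that the hypothesis in Remark \ref{rem:grad} is a real restriction.

\subsection{Fixed-Wing UAV}
The unmanned aerial vehicle (UAV) has position $\mathbf{P}$, velocity states $(V,\gamma,\psi)$, and dynamics
\begin{gather*}
\dot{\mathbf{P}}=V(\cos\gamma\cos\psi,\ \cos\gamma\sin\psi,\ \sin\gamma),\\
\dot V=u_V,\qquad \dot\gamma=\frac{u_\gamma-g_0\cos\gamma}{V},\qquad \dot\psi=\frac{u_\psi}{V\cos\gamma},
\end{gather*}
where $g_0$ is the gravitational acceleration. The states $V$ and $\gamma$ are constrained to $I_1$ and $I_2$. Take $\cX=\mathbb{R}^3\times J_1\times J_2\times\mathbb{R}$, where $J_1$ and $J_2$ are open intervals with $I_1\subset J_1\subset(0,\infty)$ and $I_2\subset J_2\subset(-\pi/2,\pi/2)$. Then Assumption \ref{a1} holds.

\begin{proposition}
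For this model, Assumption \ref{a2} implies Assumption \ref{a3}, and hence the conclusions of Theorem \ref{thm:main}.
\end{proposition}

\noindent\textit{Proof.}
The inclusion $\bu^*\in\cU$ and the identity (\ref{eq:two}) hold as long as a solution exists. Since $|e_i|$ cannot increase, $e_i$ cannot change sign. So, for $i=1,2$, the state $v_i$ stays in the smallest interval containing $I_i$ and $v_i(0)$, which is a compact subset of $J_i$. It follows that $\dot{\mathbf{P}}$ and $\dot\psi$ are bounded. On bounded time intervals the solution thus stays in a compact subset of $\cX$, so it extends to all $t\ge0$.
\hfill$\blacksquare$

\subsection{Double Integrator between Two Walls}
Consider $\dot r=v$, $\dot v=u$ on $\mathbb{R}^2$, with $h_\br=r^2-1$, $|v|\le3$, and $|u|\le1$. Set $\epsilon$ and all gains equal to $1$. The closed loop is
\begin{equation*}
\dot r=v,\qquad \dot v=-a\tanh\big(v+q(r)\big),
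\end{equation*}
where $a=\frac12\tanh1$ and $q(r)=3\tanh2r$. Since $|\dot v|\le1$, solutions exist for all real $t$, and Assumptions \ref{a1}--\ref{a3} hold.

\begin{proposition}
For this system, $H_\br$ fails to be differentiable at a point of $\cS_u$ on the boundary of $\{H_\br\le0\}$.
\end{proposition}

\noindent\textit{Proof.}
The function $\Phi(r):=a\int_0^r\tanh q(s)\,ds$ is even and strictly increasing in $|r|$. The energy $E:=v^2/2+\Phi(r)$ satisfies
\begin{equation*}
\dot E=-av\big[\tanh(v+q)-\tanh q\big]\le0,
\end{equation*}
with strict inequality if $v\ne0$. Follow the solution with $\bx(0)=(1,0)$. For $t\ge0$ we have $E\le\Phi(1)$, so $|r|\le1$.

Since $\dot v(0)<0$, just before time $0$ we have $v>0$, $|r|<1$, and $E>\Phi(1)$. Further backward in time, $E$ does not decrease, so $v$ stays above a positive constant while $|r|\le1$. Hence there is a time $\tau<0$ with $r(\tau)=-1$ and $v>0$ on $[\tau,0)$.

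By (\ref{eq:one}), $H_\br(\bx(t))=0$ on $[\tau,0]$. As $t$ increases to $\tau$, however,
\begin{equation*}
H_\br(\bx(t))\ge r(t)^2-1=2v(\tau)(\tau-t)+o(\tau-t).
\end{equation*}
Thus $\bx(\tau)$ is a boundary point of $\{H_\br\le0\}$ at which $H_\br$ is not differentiable. Finally, $v(\tau)^2/2=-\int_\tau^0v\dot v\,dt\le\int_\tau^0v\,dt=2$, so $v(\tau)\le2$ and $\bx(\tau)\in\cS_u$.
\hfill$\blacksquare$

\section{Conclusion}

We proved the invariance theorem of \cite{oh} by describing the ultimate invariant set with functions that never increase under the evading maneuver. Under the original assumptions on control authority and existence of solutions, the proof consists of a check of the input bounds and the identities (\ref{eq:one}) and (\ref{eq:two}). It requires no regularity of the ZCBF. Such regularity remains relevant to safety filters that evaluate the derivative of the ZCBF, including the one-step predictive controller of \cite{oh}, which we have not studied here.

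\end{document}
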